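# THE EXACT SCOPE OF THE CHARACTERISTIC CONDITION FOR GENERALIZED STEEPEST DESCENT APPROXIMATION, WITH AN OPTIMAL ERROR ESTIMATE

Claude

*Autonomous unpublished manuscript*

Zhou and Guo gave a characteristic condition for convergence of generalized steepest descent approximation in uniformly smooth Banach spaces. We give one that holds in every real Banach space, for vanishing, non-summable steps and operators bounded along the iterates. It contains an extra term with coefficient $2\rho'(0)$, where $\rho$ is the modulus of smoothness, and the factor 2 is best possible. For bounded iterates of operators with bounded range, the original condition is always sufficient if and only if the space is uniformly smooth. We also find the corresponding spaces for continuous operators. Finally, for $\phi$-strongly quasi-accretive operators with a given bound, in any space of dimension at least two, we estimate from both sides the number of iterations needed with the best preassigned parameters. The two estimates differ only in absolute constants.

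**Key Words and Phrases:** Quasi-accretive Operator; Generalized Steepest Descent Approximation; Modulus of Smoothness; Optimal Error Estimation.

## 1. INTRODUCTION

Throughout, $X$ is a real Banach space, $J$ is its normalized duality mapping, and $B_r(x)$ is a closed ball. For $x\ne0$ put
$$S(x)=J(x)/\|x\|=\{f\in X^*:\|f\|=1,\ f(x)=\|x\|\}.$$
Let $\Phi$ be the set of strictly increasing $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$.

Consider an operator $A:D(A)\subset X\to X$ with nonempty zero set $N(A)$. It is *quasi-accretive* if, for all $x\in D(A)$ and $x^*\in N(A)$, some $j\in J(x-x^*)$ satisfies $\langle Ax,j\rangle\ge0$. It is *$\phi$-strongly quasi-accretive* if the right side can be raised to $\phi(\|x-x^*\|)\|x-x^*\|$. *Condition (I)* requires that, for any such $x,x^*$ and any $j\in J(x-x^*)$, the equality $\langle Ax,j\rangle=0$ force $Ax=0$.

The generalized steepest descent approximation is
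$$y_n=x_n-d_nAx_n,\qquad x_{n+1}=x_n-c_nAy_n,\qquad n\ge0. \tag{GSDA}$$
Steps with $c_n=0$ may be deleted, so we write the usual assumptions as
$$0<c_n\le1,\quad 0\le d_n\le1,\quad c_n\to0,\quad d_n\to0,\quad \sum c_n=\infty. \tag{P}$$
Xu and Roach [11] characterized convergence when $d_n=0$. Zhou and Guo [12] stated the following extension.

***Theorem* ZG** — *Let $X$ be uniformly smooth, and let $A$ be locally bounded, quasi-accretive and satisfy (I). Assume (P), with $x_0$ close enough to $x^*\in N(A)$ and all $c_n+d_n$ small enough. Then $x_n\to x^*$ if and only if, for some $\phi\in\Phi$ and all $n$,*
$$\begin{aligned}\langle Ax_n,j(x_n-x^*)\rangle&\ge\phi(\|x_n-x^*\|)\|x_n-x^*\|,\\ \langle Ay_n,j(y_n-x^*)\rangle&\ge\phi(\|y_n-x^*\|)\|y_n-x^*\|.\end{aligned}\tag{C}$$

They added an error estimate for the case $\inf\phi(t)/t>0$. In a nonsmooth space we read (C) as holding for some choice of $j(\cdot)\in J(\cdot)$.

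Related convergence theorems typically assume either that $X$ is uniformly smooth [7, 11] or that the operator is uniformly continuous [1, 10]. Kohlenbach and Powell [3] derived both kinds from one lemma and extracted explicit rates. Powell and Wiesnet [9] obtained rates for related classes of mappings. All these rates are upper bounds. The usual proof of the first kind cannot leave uniformly smooth spaces, because a uniformly continuous duality selection forces uniform smoothness (see [4, Appendix]). This does not decide whether the theorem itself can.

Our purpose is to settle that question and to find the true size of the error.

* Theorem 2.1 gives a characteristic condition and an error estimate in every Banach space. It needs no continuity, no quasi-accretivity and no condition (I).
* Theorem 2.2 shows that the coefficient in this condition is sharp.
* Theorem 2.3 identifies the spaces in which (C) itself suffices for bounded iterates, first for all operators with bounded range and then for the continuous ones.
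* Theorem 2.4 gives matching upper and lower bounds for the number of iterations with preassigned parameters.

We know of no earlier converse or lower bound of this kind in a general Banach space. The device of defining an operator along its own iterates comes from the resisting oracles of Nemirovsky and Yudin [8]. The oscillation across a corner that we exploit is familiar from subgradient methods.

We need some notation and two lemmas. Put
$$\Delta(y,w)=\|y+w\|+\|y-w\|-2\|y\|,\qquad \rho(t)=\tfrac12\sup\{\Delta(u,w):\|u\|=1,\ \|w\|=t\}.$$
The function $\omega(t)=\rho(t)/t$ is continuous, nondecreasing and at most 1. Write $\omega_0=\omega(0)=\lim_{t\downarrow0}\omega(t)=\rho'(0)$. Thus $X$ is uniformly smooth exactly when $\omega_0=0$. If $\dim X\ge2$, then $\rho(t)\ge\sqrt{1+t^2}-1$ [5]. For $y\neq0$, homogeneity gives
$$\Delta(y,w)\le2\|w\|\,\omega(\|w\|/\|y\|). \tag{1}$$

*Lemma* 1.1 — Let $x,y,v\in X$, $y\ne0$, $f\in S(y)$, $h>0$ and $0\le c\le h$. Then
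$$\|x-cv\|\le\|x\|-cf(v)+\frac ch\,\Delta(y,x-y-hv). \tag{2}$$
Consequently, if $\|v\|\le M$, $\|x-y\|\le MT$, $0\le c\le T$ and $\|y\|\ge s>0$, then
$$\|x-cv\|\le\|x\|-c\,[f(v)-4M\omega(2MT/s)]. \tag{3}$$
If also $T\le1$, then
$$\|x-cv\|\le\|x\|-c\,[f(v)-2\omega_0\|v\|-E(T,s)], \tag{4}$$
where $E(T,s)=2M[\omega(2M\sqrt T/s)-\omega_0+\sqrt T]$ tends to $0$ as $T\downarrow0$.

PROOF: Put $w=x-y-hv$. Since $\|y-w\|\ge f(y-w)$,
$$\|x-hv\|=\|y+w\|\le f(y+w)+\Delta(y,w)\le\|x\|-hf(v)+\Delta(y,w).$$
Convexity of $t\mapsto\|x-tv\|$ gives (2). For (3), take $h=T$ and use (1) with $\|w\|\le2MT$. For (4), take $h=\sqrt T$ and use (1) with $\|w\|\le h(\|v\|+M\sqrt T)\le2M\sqrt T$. □

*Lemma* 1.2 — Let $\|u\|=1$, $0<\|w\|=\tau\le\frac12$ and $\Delta(u,w)\ge4\beta\tau>0$. There is a vector $e$, independent of $u$ and with $\|e\|\le1$, such that every $x=au+be$ with $|b|\ge4\tau|a|>0$ satisfies
$$\|x\|\ge|a|+\beta|b|,\qquad (\operatorname{sgn}b)\,f(e)\ge\beta\quad\text{for all }f\in S(x).$$

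PROOF: Let $p=\frac12(\|u+w\|-\|u-w\|)$, so that $|p|\le\tau$, and put $e=(w-pu)/(2\tau)$. Since $\Delta(u,w)>0$, the vector $w$ is independent of $u$, and so is $e$. We have
$$u\pm w=(1\pm p)u\pm2\tau e,\qquad \|u\pm w\|\ge1\pm p+2\beta\tau.$$
Hence $\|u\pm s_\pm e\|\ge1+\beta s_\pm$, where $s_\pm=2\tau/(1\pm p)\le4\tau$. By convexity, $\|u+se\|\ge1+\beta|s|$ whenever $|s|\ge4\tau$. This gives the first inequality. The second follows from $bf(e)=\|x\|-af(u)\ge\|x\|-|a|$. □

## 2. MAIN RESULTS

In all proofs we translate so that $x^*=0$.

**Theorem 2.1** — *Let $X$ be any real Banach space, $A:D(A)\subset X\to X$ and $x^*\in N(A)$. Assume (P) and*

(B) *(GSDA) is well defined, and $\|Ax_n\|,\|Ay_n\|\le M$ for all $n$.*

*Then $x_n\to x^*$ if and only if there are $\phi\in\Phi$, numbers $\eta_n\to0$ and $j_n\in J(y_n-x^*)$ such that*
$$\langle Ay_n,j_n\rangle\ge\big(2\omega_0\|Ay_n\|+\phi(\|y_n-x^*\|)\big)\|y_n-x^*\|-\eta_n. \tag{C*}$$

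*Assumption (B) follows if these three conditions hold for some $\phi\in\Phi$:*

(i) *$x_0\in B_r(x^*)\subset D(A)$, and $\|Ax\|\le M$ on this ball;*

(ii) *$c_n+d_n\le T$, where $T\le\min\{1,r/(2M)\}$ and $E(T,r/2)\le\phi(r/2)$;*

(iii) *the inequality in (C\*), with no error term, holds at each $x_n$ and each $y_n$ lying in the ball.*

*Moreover, let $c_n>0$ and $d_n\ge0$ be arbitrary. Assume (B) and the second line of (C), with $\phi$ merely nondecreasing. Then $\|x_n-x^*\|\le r_n$, where $r_0>0$ is any bound for $\|x_0-x^*\|$, $h_n=\max\{c_n,d_n\}$, and*
$$r_{n+1}=\max\Big\{\frac{r_n}2+2Mh_n,\ \ r_n-c_n\Big[\phi\Big(\frac{r_n}2\Big)-4M\omega\Big(\frac{4Mh_n}{r_n}\Big)\Big]\Big\}. \tag{5}$$

PROOF: NECESSITY — If $x_n\to0$, then $y_n\to0$. So (C\*) holds with $\phi(t)=t$ and $\eta_n=(3M+\|y_n\|)\|y_n\|$.

SUFFICIENCY — Fix $\varepsilon>0$. If $n$ is large and $\|x_n\|\ge2\varepsilon$, then $\|y_n\|\ge\varepsilon$, and (4) with $f=j_n/\|y_n\|$ gives
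$$\|x_{n+1}\|\le\|x_n\|-c_n[\phi(\varepsilon)-|\eta_n|/\varepsilon-E(c_n+d_n,\varepsilon)].$$
Therefore
$$\|x_{n+1}\|\le\|x_n\|-\tfrac12\phi(\varepsilon)c_n\quad\text{for all large $n$ with }\|x_n\|\ge2\varepsilon. \tag{6}$$
Since $\sum c_n=\infty$, we have $\|x_n\|<2\varepsilon$ infinitely often. Since $\|x_{n+1}-x_n\|\le Mc_n\to0$, (6) then gives $\limsup\|x_n\|\le2\varepsilon$. Hence $x_n\to0$.

BOUNDEDNESS — Assume (i)–(iii) and $\|x_n\|\le r$. If $\|x_n\|<r/2$, then $\|y_n\|\le r/2+MT\le r$. Otherwise (4), with $x=y=x_n$ and $c=d_n$, gives $\|y_n\|\le\|x_n\|$. Likewise, if $\|y_n\|<r/2$, then $\|x_{n+1}\|\le r/2+MT\le r$. Otherwise (4) gives $\|x_{n+1}\|\le\|x_n\|$. By induction, all iterates are defined and lie in the ball.

ERROR ESTIMATE — Suppose $\|x_n\|\le r_n$. If $\|y_n\|<r_n/2$, then $\|x_{n+1}\|\le r_n/2+2Mh_n$. Otherwise apply (3) with $T=h_n$ and $s=r_n/2$. □

When $\omega_0=0$, (C\*) is implied by the second line of (C) alone. For $\omega_0\ge\frac12$, (C\*) forces $y_n\to x^*$ directly, so the criterion has content in the range $0\le2\omega_0<1$. The next theorem shows that its coefficient is sharp throughout this range.

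**Theorem 2.2** — *Let $0\le\kappa'<\kappa\le1$. There are a finite-dimensional space $X$ with $2\omega_0\le\kappa$, an operator $A:X\to X$ with bounded range and $A0=0$, and numbers $\eta,T>0$ with the following properties. First,*
$$f(Ax)\ge\kappa'\|Ax\|+\eta\qquad(x\ne0,\ f\in S(x)). \tag{7}$$
*Second, for any parameters with $c_n+d_n\le T$, some bounded sequence generated by (GSDA) stays away from $0$. In particular, $2\omega_0$ in (C\*) cannot be replaced by $\lambda\omega_0$ for any $\lambda<2$.*

PROOF: Choose an integer $m\ge2$, and then $p\ge2$ and $s>1$, so that
$$\kappa'L<1-1/m,\qquad\text{where }L=2^{1/p}m^{1-1/s}/\kappa.$$
Let $e_i$ be the unit vectors of $\mathbb R^m$, let $e_i^*$ be the coordinate functionals, and put $\mathbf 1=\sum e_i$. Define
$$G(x)=\kappa^{-1}m^{1-1/s}\min_t\|x-t\mathbf 1\|_s,\qquad \|x\|=(\|x\|_\infty^p+G(x)^p)^{1/p}.$$
Hölder's inequality gives $\kappa G(x)\ge\min_t\|x-t\mathbf 1\|_1$. A quotient of $\ell_s^m$ is smooth, so $G^p$ is differentiable. Hence $S(x)$ consists of the functionals
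$$\alpha\xi+g_x,\qquad \xi\in\operatorname{conv}\{(\operatorname{sgn}e_i^*(x))e_i^*:|e_i^*(x)|=\|x\|_\infty\}, \tag{8}$$
where $\alpha=(\|x\|_\infty/\|x\|)^{p-1}$ and $g_x$ is a single functional with $|g_x(z)|\le(G(x)/\|x\|)^{p-1}G(z)$.

We claim that $\operatorname{diam}S(x)\le\kappa$. Suppose first that the coordinates of $x$ of largest modulus have the same sign. Any difference $\xi-\xi'$ in (8) then has entries in $[-1,1]$ with sum zero, so
$$|(\xi-\xi')(z)|\le\min_t\|z-t\mathbf 1\|_1\le\kappa\|z\|.$$
In the other case, $\|x\|\ge G(x)\ge2\|x\|_\infty/\kappa$. Then $\alpha\le\kappa/2$, and $|\alpha(\xi-\xi')(z)|\le\kappa\|z\|_\infty\le\kappa\|z\|$. This proves the claim.

For unit vectors $u,z$, as $t\downarrow0$ the quotient $\Delta(u,tz)/t$ decreases to $\max_{f,g\in S(u)}(f-g)(z)\le\kappa$. Dini's theorem, applied to $\max\{\kappa,\Delta(u,tz)/t\}$, gives $2\omega_0\le\kappa$.

For $0<\delta<1$, let $U$ be the set of $x$ with distinct coordinates and $\|x-\mathbf 1\|_\infty\le\delta$. On $U$ put $Ax=e_i-\mathbf 1/m$, where $i$ indexes the largest coordinate of $x$. At all other nonzero points put $Ax=x/\|x\|$. On $U$ we have $\|Ax\|\le L$, and (8) shows that $f(Ax)\to1-1/m$ uniformly as $\delta\downarrow0$. So (7) holds for small $\delta$ and $\eta$.

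Let $T=\delta/(2m)$, and let $\Gamma$ be the countable additive group generated by the parameters. Choose $x_0$ whose coordinates have sum $m$, are at least $1-T$, and have pairwise differences outside $\Gamma$.

Suppose $x_n$ has these three properties. Then $x_n\in U$. The point $y_n$ has the first and third, and its coordinates are at least $1-2T$, so $y_n\in U$. Thus $x_{n+1}$ also has the first and third. The only coordinate that decreases from $x_n$ to $x_{n+1}$ is the one where $y_n$ is largest. There $y_n$ is at least 1, so $x_{n+1}$ is at least $1-c_n-d_n\ge1-T$.

By induction, every $x_n$ lies in $U$. For the last assertion, take $\kappa'=\lambda\kappa/2$, where we may assume $\lambda\ge0$, and $\phi(t)=\eta t/(1+t)$. □

We now ask, for each individual space, whether (C) is enough. Say that (C) is *sufficient for $A$* if, for each $x^*\in N(A)$, every bounded sequence generated by (GSDA) and satisfying (C) converges to $x^*$.

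Call a sequence of unit vectors $u_m$ *rough* if there are nonzero $w_m\to0$ with $\inf_m\Delta(u_m,w_m)/\|w_m\|>0$. A space is uniformly smooth exactly when it has no rough sequence.

**Theorem 2.3** — *Let $\dim X\ge2$, and fix any parameters satisfying (P).*

(a) *(C) is sufficient for every $A:X\to X$ with bounded range if and only if $X$ is uniformly smooth.*

(b) *(C) is sufficient for every continuous $A:X\to X$ with bounded range if and only if every rough sequence in $X$ has a convergent subsequence.*

*When the geometric condition fails, there is a counterexample with $A0=0$ and, for some $k>0$,*
$$\langle Ax,j\rangle\ge\frac{k\|x\|^2}{1+\|x\|}\qquad(x\in X,\ j\in J(x)). \tag{9}$$
*It is therefore $\phi$-strongly quasi-accretive and satisfies (I). In (b) it can be taken locally Lipschitz.*

PROOF: NECESSITY — Let $\|u_m\|=1$, $w_m\to0$ and $\Delta(u_m,w_m)\ge4\beta\|w_m\|>0$. Note that $\beta\le\frac12$. Put
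$$t_n=\sum_{i<n}c_i,\qquad \mu=\exp(-56),\qquad k=\tfrac14\min\{\mu,\beta\}.$$

*Step 1.* We construct a sequence $(x_n)$, bounded and bounded away from $0$, such that $v_n=(x_n-x_{n+1})/c_n$ satisfies
$$\|v_n\|<61,\qquad \min_{f\in S(x_n)}f(v_n)>k. \tag{10}$$
Choose $n_0$ with $c_n\le\frac14$ for $n\ge n_0$, and take any unit vector $x_{n_0}$. For $n<n_0$ put $x_n=(1+t_{n_0}-t_n)x_{n_0}$. These steps satisfy (10).

We continue in stages. Each stage first turns toward one of the vectors $\pm u_m$ and then moves outward along it. A stage starts at an index $n$, with $z=x_n$ and $\frac12\le\|z\|\le2$. Let $n'$ be the first index with $t:=t_{n'}-t_n\ge1$, so that $t\le2$. Put
$$\mu_i=\prod_{n\le l<i}(1+28c_l)^{-1}\in[\mu,1]\qquad(n\le i\le n').$$
For $i\ge n'$ put $a_i=\mu_{n'}+\frac\beta2(t_i-t_{n'})$, and let $n''$ be the first index with $a_{n''}\ge1$.

Only now choose $m$, so large that $\tau=\|w_m\|$ satisfies
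$$8\tau\le\mu\min_{n\le i<n''}c_i. \tag{11}$$
Take $u=\pm u_m$ with $g(u)\ge0$ for some $g\in S(z)$, and take $e$ from Lemma 1.2.

For $0\le s\le1$, the point $q(s)=(1-s)z+su$ satisfies
$$2\ge\|q(s)\|\ge\max\{(1-s)/2,\ 3s-2\}\ge1/7.$$
For $n\le i\le n'$ put $s_i=(t_i-t_n)/t$ and $x_i=\mu_iq(s_i)$. Then, for $i<n'$,
$$v_i=\mu_{i+1}\big[28q(s_i)-(u-z)/t\big].$$
So $\|v_i\|\le59$, and $f(v_i)\ge\mu_{i+1}(4-3)\ge\mu$ for all $f\in S(x_i)$. Now replace $x_{n'}=a_{n'}u$ by $a_{n'}u+4\tau e$. By (11), this changes $v_{n'-1}$ by at most $\mu/2$. Hence (10) holds for $n\le i<n'$.

For $n'\le i\le n''$ put $x_i=a_iu+b_ie$, where
$$b_{n'}=4\tau,\qquad b_{i+1}=b_i-\lambda_ic_i\operatorname{sgn}b_i.$$
Here $\lambda_i\in[1,2]$ is chosen so that $|b_{i+1}|\ge c_i/2\ge4\tau$. For $n'\le i<n''$ we have $a_i<1$ and
$$v_i=\lambda_i(\operatorname{sgn}b_i)e-\tfrac\beta2u.$$
Lemma 1.2 gives $\|x_i\|\ge\mu$ and $f(v_i)\ge\beta/2$ for all $f\in S(x_i)$, so (10) holds. Also
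$$|b_i|\le2\sup_{l\ge n}c_l\le\tfrac12\qquad(n'\le i\le n''). \tag{12}$$
Thus $\frac12\le\|x_{n''}\|\le2$, and the next stage can start at $n''$.

*Step 2.* If $(u_m)$ has no convergent subsequence, we can arrange that $(x_n)$ has none either.

There is $\gamma\in(0,1]$ such that, for every finite-dimensional subspace $F$, infinitely many $u_m$ satisfy $\operatorname{dist}(u_m,F)\ge\gamma$. Otherwise $\{u_m\}$ would be totally bounded. Let $u^{(l)}$ be the vector $u$ of stage $l$. Let $F_l$ be the span of all points $x_i$ and vectors $u$ chosen before that stage. We choose $u^{(l)}$ with $\operatorname{dist}(u^{(l)},F_l)\ge\gamma$.

By (12), the points of stage $l$ have the form
$$\alpha u^{(l-1)}+\alpha'u^{(l)}+o(1),\qquad \alpha,\alpha'\ge0,\quad \alpha+\alpha'\ge\mu,$$
uniformly as $l\to\infty$. Their distance from $F_{l-1}$ is at least
$$\max\{\gamma\alpha',\ \gamma\alpha-\alpha'\}-o(1)\ge\gamma^2\mu/3-o(1).$$
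Hence no subsequence of $(x_n)$ is Cauchy.

*Step 3.* We define $A$. The function
$$(x,v)\mapsto\min_{f\in S(x)}f(v)=\sup_{t>0}\frac{\|x\|-\|x-tv\|}{t}$$
is lower semicontinuous for $x\neq0$, so (10) is an open condition on $(x_n,x_{n+1})$. Move the points $x_n$ by small enough amounts, tending to zero, that all the above properties persist and the points lie on distinct rays from $0$.

Put $y_n=(1-d_n/2)x_n$, so that $S(y_n)=S(x_n)$. Prescribe $Ay_n=v_n$ and, when $d_n>0$, $Ax_n=x_n/2$. These prescriptions are consistent, and they make $(x_n)$ satisfy (GSDA).

Take $M>\max\{61,\sup\|x_n\|\}$. For $x\ne0$ consider the convex set
$$V(x)=\Big\{v:\|v\|<M,\ \min_{f\in S(x)}f(v)>\frac{k\|x\|}{1+\|x\|}\Big\}.$$
It contains $A_0x=x/(1+\|x\|)$. The value $v_z$ prescribed at a point $z$ of $Z=\{x_n,y_n:n\ge0\}$ lies in $V(z)$. For (a), put $A=A_0$ off $Z$.

For (b), Step 2 shows that $Z$ has no accumulation point. Choose disjoint balls $B_{\delta_z}(z)$, $z\in Z$, that avoid $0$, have radii tending to zero, and satisfy $v_z\in V(x)$ for all $x\in B_{\delta_z}(z)$. This family is locally finite, so
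$$Ax=A_0x+\sum_{z\in Z}\max\Big\{0,\,1-\frac{\|x-z\|}{\delta_z}\Big\}(v_z-A_0x)$$
is locally Lipschitz. It takes the prescribed values.

In both cases $A0=0$ and $Ax\in V(x)$ for $x\ne0$. Thus (9) and (C) hold, while $x_n\not\to0$.

SUFFICIENCY — Part (a) follows from Theorem 2.1. For (b), let $\|Ax\|\le M$ on $X$, and let a bounded sequence generated by (GSDA) satisfy (C). It is enough to prove (6).

Suppose (6) fails along an infinite set $I$ of indices. We may assume $\|y_n\|,\|x_{n+1}\|\ge\varepsilon$ for $n\in I$. Put $h_n=c_n+d_n$ and $w_n=x_n-y_n-h_nAy_n$, so that $\|w_n\|\le2Mh_n\to0$. By (2) and the second line of (C),
$$\Delta(y_n,w_n)>\tfrac12\phi(\varepsilon)h_n\ge\frac{\phi(\varepsilon)}{4M}\|w_n\|\qquad(n\in I).$$
So $(y_n/\|y_n\|)_{n\in I}$ is rough, and $y_n$ converges along a subsequence of $I$. Along it, $x_{n+1}$ has the same limit, and hence $Ay_n-Ax_{n+1}\to0$. With $g_n\in S(x_{n+1})$ supplied by the first line of (C),
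$$\|x_{n+1}\|=g_n(x_n)-c_ng_n(Ay_n)\le\|x_n\|-c_n(\phi(\varepsilon)-o(1)).$$
This contradicts the choice of $I$. □

We turn to the optimal error. Fix $M,R>0$ and a nondecreasing $\phi:[0,\infty)\to[0,M/2]$ that is positive on $(0,\infty)$. Let $\mathcal A$ be the class of operators $A:X\to X$ that have a zero $x^*$ and satisfy, for every $x$ and some $j\in J(x-x^*)$,
$$\|Ax\|\le M,\qquad \langle Ax,j\rangle\ge\phi(\|x-x^*\|)\|x-x^*\|.$$
These inequalities force $\phi\le M$, so the normalization $\phi\le M/2$ costs at most a doubling of $M$.

Let $\mathcal N(\varepsilon)$ be the least $N$ for which some numbers $c_n>0$, $d_n\ge0$ $(n<N)$ give $\|x_N-x^*\|\le\varepsilon$ for all $A\in\mathcal A$ and all $x_0\in B_R(x^*)$. If there is no such $N$, put $\mathcal N(\varepsilon)=\infty$. Define
$$\rho^*(\theta)=\max_{0\le t\le1}\,(\theta t-\rho(t)).$$
This function is nonnegative and nondecreasing. We use the convention $1/0=\infty$.

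**Theorem 2.4** — *If $\dim X\ge2$ and $0<\varepsilon<R/36$, then*
$$\frac1{18432}\int_{36\varepsilon}^{R}\frac{ds}{s\,\rho^*\big(65\phi(s)/M\big)}\ \le\ \mathcal N(\varepsilon)\ \le\ \int_{\varepsilon/4}^{R}\frac{ds}{s\,\rho^*\big(\phi(s)/(4M)\big)}.$$

PROOF: Dividing $A$ and $\phi$ by $M$ and multiplying the parameters by $M$, we may assume $M=1$.

UPPER BOUND — Assume the integral is finite, so that $\rho^*(\phi(s)/4)>0$ for $s>\varepsilon/4$. Start (5) with $r_0=R$. While $r_n>\varepsilon$, put $\theta_n=\phi(r_n/2)/4\le\frac18$, let $\tau_n>0$ attain the maximum defining $\rho^*(\theta_n)$, and choose
$$c_n=r_n\tau_n/4,\qquad 0\le d_n\le c_n.$$
From $\sqrt{1+\tau_n^2}-1\le\rho(\tau_n)\le\tau_n/8$ we get $\tau_n<\frac13$ and $\rho^*(\theta_n)<\frac1{24}$. So (5) becomes
$$r_{n+1}=r_n\max\{(1+\tau_n)/2,\ 1-\rho^*(\theta_n)\}=r_n(1-\rho^*(\theta_n)).$$
Consequently
$$\int_{r_{n+1}/2}^{r_n/2}\frac{ds}{s\rho^*(\phi(s)/4)}\ge\frac{\log(r_n/r_{n+1})}{\rho^*(\theta_n)}\ge1.$$
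These intervals do not overlap and lie in $[\varepsilon/4,R]$. This bounds the number of indices with $r_n>\varepsilon$, as required.

LOWER BOUND — We first show that the short steps must have a large sum at every scale.

*Claim.* Let $r,\tau>0$ and $\theta=\phi(18r)$. Assume that $\omega(\tau)>64\theta$ or $\tau\ge\frac1{288}$. If
$$\sum_{n<N,\ c_n\le2304\tau r}c_n<\frac r{4\theta}, \tag{13}$$
then there are $A\in\mathcal A$ with $A0=0$ and $x_0\in B_{2r}(0)$ such that $\|x_N\|>r/2$.

If $\tau<\frac1{288}$, take $u,e$ from Lemma 1.2 with $\beta=32\theta$, and put
$$W=\{au+be:4\tau|a|<|b|<|a|\}.$$
Otherwise take any unit vector $u$ and put $W=\{au:a\ne0\}$. In both cases $W$ is invariant under nonzero scalars, and $|a|\le\|x\|<2|a|$ on $W$. By (13),
$$\ell_n:=2\theta\sum_{i<n,\ c_i\le2304\tau r}c_i<r/2\qquad(n\le N).$$
We construct $x_n\in W$ whose $u$-coordinates satisfy $a_0=r$ and $|a_n|\ge r-\ell_n$.

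Given $x_n$, write $\hat x=x_n/\|x_n\|$. If $d_n>0$, prescribe $Ax_n=\sigma'\hat x$ with $\sigma'\in(\frac12,1)$ and $y_n\ne0$. If $d_n=0$, then $y_n=x_n$. A choice $Ay_n=\sigma\hat x$ makes $x_{n+1}$ a multiple of $x_n$, with
$$|a_{n+1}|=\big||a_n|-c_n\sigma\nu\big|,\qquad \nu=|a_n|/\|x_n\|\in(\tfrac12,1].$$
We prescribe $Ay_n$ by the first case below that applies.

1. *$y_n$ is a negative multiple of $x_n$.* Take $Ay_n=\sigma\hat x$ with $\sigma\in(-1,-\frac12)$. Then $|a_{n+1}|>|a_n|$. In all later cases, $S(y_n)=S(x_n)$ and $\|y_n\|\le\|x_n\|$.

2. *$c_n>8r$.* As $\sigma$ runs over $(\frac12,1)$, the number $|a_n|-c_n\sigma\nu$ covers an interval of length greater than $2r$. So $Ay_n=\sigma\hat x$ gives $|a_{n+1}|>r$ for an open interval of such $\sigma$.

3. *$|a_n|\ge9r$.* Take $Ay_n=\sigma\hat x$ with any $\sigma\in(\frac12,1)$. Then $|a_{n+1}|>r$. In the last two cases $\|y_n\|<18r$, so $\phi(\|y_n\|)\le\theta$.

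4. *$c_n\le2304\tau r$.* Take $Ay_n=\sigma\hat x$ with $\sigma\in(\theta,2\theta)$. Then $|a_{n+1}|\ge|a_n|-2\theta c_n\ge r-\ell_{n+1}$.

5. *$2304\tau r<c_n\le8r$.* Here $\tau<\frac1{288}$. Write $x_n=a_nu+b_ne$, and take $Ay_n=\sigma(\operatorname{sgn}b_n)e$ with $\sigma\in(\frac1{32},\frac1{16})$. Lemma 1.2 gives $f(Ay_n)>\theta$ for all $f\in S(y_n)$. We have $a_{n+1}=a_n$ and $|b_{n+1}|\le\max\{|b_n|,r/2\}<|a_n|$. As $\sigma$ varies, $b_{n+1}$ covers an interval of length $c_n/32>72\tau r>8\tau|a_n|$. So $x_{n+1}\in W$ for an open interval of $\sigma$.

Each new point depends injectively on a parameter ranging over an open interval. We may therefore make it different from $0$ and from all earlier points, so the prescriptions are consistent. Put $A0=0$, and $Ax=x/\|x\|$ at all remaining points. Since $\phi\le\frac12$, we have $\|Ax\|\le1$ and $f(Ax)\ge\phi(\|x\|)$ for all $x\neq0$ and $f\in S(x)$. Finally, $\|x_N\|\ge|a_N|>r/2$. The claim is proved.

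Now suppose that $N$ steps guarantee accuracy $\varepsilon$. Put $R_i=2^{i+1}\varepsilon$ for $0\le i\le m$, where $m$ is largest with $R_m\le R/2$. Put
$$\theta_i=\phi(18R_i),\qquad \tau_i=\sup\big(\{0\}\cup\{t\in(0,1]:\omega(t)\le64\theta_i\}\big),\qquad L_i=2304\tau_iR_i.$$
By the claim, (13) fails for $r=R_i$ and every $\tau>\tau_i$. There are finitely many steps, so letting $\tau\downarrow\tau_i$ gives
$$\sum_{n<N,\ c_n\le L_i}c_n\ge\frac{R_i}{4\theta_i}.$$
In particular $\tau_i>0$. By continuity $\rho(\tau_i)\le64\theta_i\tau_i$, and hence $\rho^*(65\theta_i)\ge\theta_i\tau_i$. Dividing the last display by $L_i$, we obtain
$$\sum_{n<N,\ c_n\le L_i}\frac{c_n}{L_i}\ge\frac1{9216\,\rho^*(65\theta_i)}\ge\frac1{9216}\int_{18R_i}^{36R_i}\frac{ds}{s\rho^*(65\phi(s))}.$$
Sum over $i$. Since $L_{i+1}\ge2L_i$, each $n$ contributes at most 2 on the left. The intervals on the right cover $[36\varepsilon,R]$. This proves the lower bound. □

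*Remark* 1: Let $X=L^p$, $1<p<\infty$, have dimension at least two. Then $\rho(t)\asymp t^{\min\{p,2\}}$ near $0$ [6, Section 1.e]. So $\rho^*(\theta)\asymp\theta^q$ near $0$, where $q=\max\{2,p/(p-1)\}$. If $\phi(s)=ks^a$ near $0$, with $a>0$, Theorem 2.4 gives
$$\mathcal N(\varepsilon)\asymp\varepsilon^{-aq}\qquad(\varepsilon\to0).$$
In the case $a=1$ considered in [12], the best error after $N$ steps thus has order $N^{-1/q}$. Formula (9) of [12] treats $j$ as additive and would yield order $N^{-1/2}$, which the lower bound rules out for $p<2$.

If $\phi$ is constant on $(0,\infty)$ and $X$ is uniformly smooth, then $\mathcal N(\varepsilon)\asymp\log(1/\varepsilon)$. Our steps are then geometric, as in Goffin's Euclidean subgradient method [2].

*Remark* 2: The condition in Theorem 2.3(b) holds in every finite-dimensional space. It also holds in the nonsmooth space $\mathbb R\times\ell^2$ with norm $(s^2+\|h\|_2^2)^{1/2}+\|h\|_2$, where a rough sequence $(s_m,h_m)$ must have $h_m\to0$.

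It fails in $\ell^1$: take $u_m=e_m$ and $w_m=e_{m+1}/m$. It fails in $c_0$: take $u_m=e_{2m}+e_{2m+1}$ and $w_m=(e_{2m}-e_{2m+1})/m$. It therefore fails in $L^1[0,1]$, $C[0,1]$ and $\ell^\infty$, each of which contains one of these spaces isometrically. In all of them, convergence can fail for a locally Lipschitz $\phi$-strongly quasi-accretive operator with bounded range.

*Remark* 3: The terms $\eta_n$ in (C\*) cannot simply be omitted, even under (I). On $\mathbb R$, let $Ax=1$ for $x>0$ and $Ax=0$ otherwise. Assume (P), with $0<x_0<d_0$, $\sup c_n<d_0-x_0$, and $d_n=0$ for $n\ge1$. Then $x_n$ converges to a zero $x^*>y_0$, while $Ay_0=0$, so (C) fails at $n=0$. The necessity half of Theorem ZG therefore needs such a correction when the zero is not unique.

*Remark* 4: Our counterexamples and lower bounds concern quasi-accretive operators, the class of Theorem ZG. We do not claim that these operators are accretive between arbitrary pairs of points. Theorem 2.4 does not cover parameters chosen adaptively from observed values of $A$.

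## REFERENCES

1. C. E. Chidume, N. Djitté and J. N. Ezeora, *Fixed Point Theory Appl.* **2013** (2013), Article 321.
2. J.-L. Goffin, *Math. Programming* **13** (1977), 329-347.
3. U. Kohlenbach and T. Powell, Rates of convergence for iterative solutions of equations involving set-valued accretive operators, arXiv:1908.06734.
4. D. Körnlein, Quantitative results for Halpern iterations of nonexpansive mappings, arXiv:1310.6874.
5. J. Lindenstrauss, *Michigan Math. J.* **10** (1963), 241-252.
6. J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, Berlin, 1979.
7. C. H. Morales and C. E. Chidume, *Proc. Amer. Math. Soc.* **127** (1999), 3677-3683.
8. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
9. T. Powell and F. Wiesnet, Rates of convergence for asymptotically weakly contractive mappings in normed spaces, arXiv:2104.14495.
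10. Z. Xue, Iterative approximation of fixed point for Φ-hemicontractive mapping without Lipschitz assumption, *Int. J. Math. Math. Sci.* **2005** (2005), no. 17.
11. Z. B. Xu and G. F. Roach, *J. Math. Anal. Appl.* **167** (1992), 340-354.
12. H. Zhou and J. Guo, *Indian J. Pure Appl. Math.* **32** (2001), 277-284.
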